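# Asplund averaging without loss for asymptotic power types $p<q$ in a separable or reflexive Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $1<p<q<\infty$, and let $X$ be a real Banach space that is separable or reflexive. Suppose that $X$ has an equivalent asymptotically uniformly smooth norm of power type $p$ and an equivalent asymptotically uniformly convex norm of power type $q$. We prove that $X$ has one equivalent norm with both properties. For these spaces and exponents, this answers a question of Dilworth, Kutzarova, Lancien, and Randrianarivony, and of Baudier and Lancien, whose results replace $q$ by $4q$ or $q(p+2)$. When $p=q$ and $X$ is separable, we lose only a logarithmic factor. Finally, for $p<q$ we deduce that the resulting norms are dense and, in reflexive spaces with $p\le 2\le q$, a Hölder estimate for resolvents of generalized equilibrium problems along weakly convergent sequences.

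**Keywords:** Asplund averaging; asymptotic uniform smoothness; asymptotic uniform convexity; nonreflexive Banach space; generalized projection

## 1 Introduction

Throughout, $X$ is an infinite-dimensional real Banach space with dual $X^*$ and unit sphere $S_X$.

Farid *et al.* [1] studied a hybrid gradient projection method for equilibrium problems and variational inequalities. They require one norm to be both 2-uniformly convex and uniformly smooth. The solution sets of these two problems do not depend on the norm, so one may choose the norm to suit the method. It is then important to know whether the convexity of one equivalent norm and the smoothness of another can be had at the same time.

In the usual analysis of hybrid methods [2], the passage from weak to strong convergence concerns only weakly null perturbations. Their effect on the norm is measured by the asymptotic moduli [3, 4]

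$$\bar\rho(t)=\sup_{x\in S_X}\inf_{Y}\sup_{y\in S_Y}\|x+ty\|-1,\qquad \bar\delta(t)=\inf_{x\in S_X}\sup_{Y}\inf_{y\in S_Y}\|x+ty\|-1, \tag{1.1}$$

where $Y$ runs through the closed subspaces of finite codimension. A norm is called

(i) *asymptotically uniformly smooth of power type $p$* ($p$-AUS) if $\bar\rho(t)\le Ct^p$ on $(0,1]$ for some $C>0$;

(ii) *asymptotically uniformly convex of power type $q$* ($q$-AUC) if $\bar\delta(t)\ge ct^q$ on $(0,1]$ for some $c>0$.

We consider the following problem.

**Problem 1.1** ([9, Remark 4.4], [10]) If $X$ has an equivalent $p$-AUS norm and an equivalent $q$-AUC norm, does it have an equivalent norm that is both $p$-AUS and $q$-AUC?

The hypotheses force $p\le q$. They do not force reflexivity, since James' space satisfies them with $p=q=2$.

In 1967, Asplund [5] introduced a procedure that combines a convex norm with a smooth one. John and Zizler [6] gave a shorter version, which yields power types but loses in the exponent. For the ordinary moduli of convexity and smoothness, Pisier [7] asked whether the loss can be avoided. Very recently, Fang *et al.* [8] answered his question by a martingale argument.

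For the asymptotic moduli, Dilworth *et al.* [9, Lemma 4.3] adapted the method of [6] and obtained a $p$-AUS and $4q$-AUC norm on a reflexive space. Later, Baudier and Lancien [10, Proposition 6.9.8] obtained a $p$-AUS and $q(p+2)$-AUC norm on an arbitrary Banach space. If $p=q$ and $X$ is both separable and reflexive, the answer is known to be positive, because $X$ then embeds into an $\ell_p$-sum of finite-dimensional spaces [4, 11].

In this paper, we solve Problem 1.1 affirmatively for all $1<p<q<\infty$ whenever $X$ is separable or reflexive. For $p=q$ and separable $X$, we solve it up to a logarithmic factor.

The main case is that of separable nonreflexive spaces. In a reflexive space one can minimize over decompositions of a vector and take weak limits of the pieces. Without reflexivity these limits may lie in $X^{**}\setminus X$, where asymptotic convexity gives no gain. We therefore work with sequences of functionals, in which the size of each functional is limited by the size of its predecessor on every member of a chain of finite-dimensional subspaces.

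## 2 Preliminaries

A *null family* is a bounded family $(h_i)_{i\in I}$ in $X$, together with an ultrafilter on $I$ along which $h_i\to0$ weakly. Weak\* null families in $X^*$ are defined in the same way. The symbol $\lim$ and the phrase "almost all $i$" refer to the ultrafilter.

The first two lemmas are standard. We include their short proofs to fix the form in which they are used.

**Lemma 2.1** (cf. [4, 10]) *The numbers $\bar\rho(t)$ and $\bar\delta(t)$ are, respectively, the supremum and the infimum of $\lim\|x+h_i\|-1$ over all $x\in S_X$ and all null families with $\lim\|h_i\|=t$.*

*Proof* A null family satisfies $\lim\operatorname{dist}(h_i,Y)=0$ for each $Y$ in (1.1). Conversely, any choice of $h_Y\in tS_Y$ is a null family along an ultrafilter refining reverse inclusion. □

**Assumption 2.1** We have $1<p\le q<\infty$, the norm $\|\cdot\|$ of $X$ is $q$-AUC, and $N$ is an equivalent $p$-AUS norm with $N\ge\|\cdot\|$.

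This assumption is in force for the rest of the section. The dual norms are denoted by $\|\cdot\|$ and $N^*$, so $N^*\le\|\cdot\|$. We put

$$r=\frac p{p-1},\qquad s=\frac q{q-1}.$$

**Lemma 2.2** (cf. [9, 12]) *There are constants $c_0\in(0,1]$ and $C_0,c_1>0$ such that, for all $x\in X$, $f\in X^*$, null families $(h_i)$, and weak\* null families $(\eta_i)$:*

(i) $\lim\|x+h_i\|^q\ge\|x\|^q+c_0^q\lim\|h_i\|^q$;

(ii) $\lim N(x+h_i)^p\le N(x)^p+C_0\lim N(h_i)^p$;

(iii) $\lim N^*(f+\eta_i)^r\ge N^*(f)^r+c_1\lim N^*(\eta_i)^r$.

*Proof* (i) Choose $c_0\le1$ with $\bar\delta(t)\ge c_0t^q$ on $(0,1]$. We may assume $x\ne0$. Let $t=\lim\|h_i\|$. If $t\le\|x\|$, the claim follows from Lemma 2.1 by homogeneity. Otherwise, the convex function $\mu\mapsto\lim\|x+\mu h_i\|$ equals $\|x\|$ at $0$ and is at least $(1+c_0)\|x\|$ at $\|x\|/t<1$. Its value at $1$ is therefore at least $\|x\|+c_0t$, which suffices.

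(ii) Use Lemma 2.1 if $\lim N(h_i)\le N(x)$, and the triangle inequality otherwise.

(iii) Let $d=\lim N^*(\eta_i)$ and $D=\lim N^*(f+\eta_i)$. Choose $z_i$ with $N(z_i)\le1$ and $\eta_i(z_i)\ge N^*(\eta_i)/2$. The family $(z_j-z_i)$ is null for the iterated limit $\lim_i\lim_j$. Applying $f+\eta_j$ to $x+\mu(z_j-z_i)$ and using (ii), we get

$$f(x)+\frac{\mu d}2\le D\big(N(x)^p+C_0(2\mu)^p\big)^{1/p}\quad\text{for all }x\in X,\ \mu\ge0.$$

By the duality of $\ell_p^2$ and $\ell_r^2$, this gives $D^r\ge N^*(f)^r+(4C_0^{1/p})^{-r}d^r$. □

**Lemma 2.3** *Let $\Phi:X\to\mathbf R$ be convex, even, and bounded on bounded sets, with $\Phi(0)=0$. Let $t_0\in(0,1]$, and let $\psi:(0,1]\to[0,\infty)$ be nondecreasing. Suppose that*

$$\psi(t)\le\lim\Phi(x+h_i)-\Phi(x)\le Ct^p \tag{2.1}$$

*whenever $\|x\|\le t_0$ and $(h_i)$ is a null family with $\|h_i\|\le t_0$ and $t=\lim\|h_i\|>0$. Then $X$ has an equivalent $p$-AUS norm with $\bar\delta(t)\ge c\psi(ct)$ on $(0,1]$, for some $c\in(0,1]$.*

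*Proof* By Lemma 2.2(ii) and the weak lower semicontinuity of $N$, the function $\Psi=\Phi+N^p$ also satisfies (2.1), with a larger $C$. Put $\kappa=t_0^p$. Since $\Psi\ge\|\cdot\|^p$, the set $\{\Psi\le\kappa\}$ is the unit ball of an equivalent norm $|\cdot|$ with $\|\cdot\|\le t_0|\cdot|$.

Let $L$ be a Lipschitz constant of $\Psi$ on $\{|z|\le2\}$ with respect to $|\cdot|$. For $1\le|z|\le2$, we have $\Psi(z/|z|)=\kappa$, and convexity gives $\Psi(z)\ge\kappa|z|$. Hence

$$\kappa(|z|-1)_+\le(\Psi(z)-\kappa)_+\le L(|z|-1)_+\quad\text{for }|z|\le2.$$

Apply this to $z=x+h_i$, where $|x|=1$ and $|h_i|=t\le1$. Since $\lim|x+h_i|\ge1$, the conclusion follows from (2.1) and Lemma 2.1. □

**Lemma 2.4** *Let $E\subset X$ be a finite-dimensional subspace, $f\in X^*$, and $\delta>0$. Let $(h_i)$ be a null family with $t=\lim\|h_i\|>0$. Then, for almost all $i$, there is $g^i\in X^*$ such that*

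$$g^i|_E=f|_E,\qquad\|g^i\|^s\le\|f\|^s+\delta,\qquad g^i(h_i)=\tfrac12c_0t\delta^{1/s}.$$

*Proof* On $E\times\mathbf R$, consider the norm $\nu(e,\mu)=(\|e\|^q+(c_0t|\mu|)^q)^{1/q}$. The functions $(e,\mu)\mapsto\|e+\mu h_i\|$ are equi-Lipschitz, so they converge uniformly on the compact unit sphere of $\nu$. Fix $\theta\in(0,1)$. By Lemma 2.2(i), for almost all $i$,

$$\|e+\mu h_i\|\ge\theta\nu(e,\mu)\quad\text{for all }e\in E,\ \mu\in\mathbf R.$$

For such $i$, we have $h_i\notin E$, and we define $g^i(e+\mu h_i)=f(e)+\frac12c_0t\delta^{1/s}\mu$. By Hölder's inequality, this functional has norm at most $\theta^{-1}(\|f\|^s+2^{-s}\delta)^{1/s}$. Take $\theta$ close enough to $1$ and apply the Hahn–Banach theorem. □

We now come to the main construction. Let $X$ be separable, and let $E_1\subset E_2\subset\cdots$ be finite-dimensional subspaces with dense union. For $f\in X^*$, put

$$a(f)=\|f\|^s,\qquad b(f)=N^*(f)^r,$$

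$$a_n(f)=\sup\{|f(e)|^s:e\in E_n,\ \|e\|\le1\},\qquad b_n(f)=\sup\{|f(e)|^r:e\in E_n,\ N(e)\le1\}.$$

The functions $a_n$ and $b_n$ depend only on $f|_{E_n}$, so they are weak\* continuous. They increase pointwise to $a$ and $b$.

**Assumption 2.2** We have $\sigma\in(0,1)$ and $\lambda_k=\sigma^{s(k+1)-rk}$ for $k\ge0$, and the numbers $w_k>0$ satisfy

(i) $\sum_kw_k\sigma^{sk}<\infty$;

(ii) $\sum_k(w_k\lambda_k)^{1-p}<\infty$.

Let $\mathcal A$ be the set of sequences $\mathbf f=(f_k)_{k\ge0}$ in $X^*$ such that $\|f_0\|\le1$ and

$$a_n(f_{k+1})\le\lambda_kb_n(f_k)\quad\text{for all }k\ge0,\ n\ge1. \tag{2.2}$$

Letting $n\to\infty$ and using $N^*\le\|\cdot\|$, we obtain by induction that

$$\|f_k\|\le\sigma^k,\qquad\lambda_kb(f_k)\le\sigma^{s(k+1)}\quad\text{for all }\mathbf f\in\mathcal A,\ k\ge0. \tag{2.3}$$

Both sides of (2.2) are weak\* continuous, so $\mathcal A$ is compact in the product of the weak\* topologies. Define

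$$\Lambda(\mathbf f,x)=\sum_{k\ge0}f_k(x)-a(f_0)-\sum_{k\ge0}w_k\lambda_kb(f_k),\qquad\Phi(x)=\sup_{\mathbf f\in\mathcal A}\Lambda(\mathbf f,x). \tag{2.4}$$

By (2.3) and Assumption 2.2(i), both series converge uniformly for $\mathbf f\in\mathcal A$ and bounded $x$.

The terms containing $b$ will make $\Phi$ smooth. To obtain convexity, we would like to apply Lemma 2.4 to some $f_k$, but this may increase $b(f_k)$ too much. When that can happen, we increase $b(f_k)$ by a small prescribed amount instead. By (2.2), this leaves room to try again with $f_{k+1}$.

**Theorem 2.1** *Let $X$ be separable, and let Assumptions 2.1 and 2.2 hold. Then $\Phi$ is convex, even, and Lipschitz, with $\Phi(0)=0$. Moreover, there is $C>0$ such that the following hold for every null family $(h_i)$ with $t=\lim\|h_i\|>0$:*

(i) *For all $x\in X$, we have $\lim\Phi(x+h_i)\le\Phi(x)+Ct^p$.*

(ii) *If $\|x\|\le(1-\sigma)/4$ and $0<\delta\le1/2$, then*

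$$\lim\Phi(x+h_i)\ge\Phi(x)+\tfrac12c_0t\delta^{1/s}-\delta W(\delta),\quad\text{where }W(\delta)=1+2\sum_{k:\ \sigma^{sk}\ge\delta}w_k.$$

*Proof* The function $\Phi$ is a supremum of affine functions with Lipschitz constant at most $(1-\sigma)^{-1}$. Also, $0\in\mathcal A=-\mathcal A$. This gives the first assertions and shows that $\Phi\ge0$.

(i) Fix $\varepsilon>0$, and choose $\mathbf f^i\in\mathcal A$ with $\Lambda(\mathbf f^i,x+h_i)>\Phi(x+h_i)-\varepsilon$. Let $\mathbf f\in\mathcal A$ be the coordinatewise weak\* limit of $\mathbf f^i$. Put $d_k=\lim N^*(f_k^i-f_k)$ and $\tau=\lim N(h_i)$. Then

$$\lim f_k^i(x+h_i)\le f_k(x)+d_k\tau,\qquad\lim a(f_0^i)\ge a(f_0),\qquad\lim b(f_k^i)\ge b(f_k)+c_1d_k^r,$$

where the last inequality is Lemma 2.2(iii). Using the uniform convergence in (2.4) and Young's inequality, we get

$$\lim\Phi(x+h_i)-\varepsilon\le\Lambda(\mathbf f,x)+\sum_k\big(d_k\tau-c_1w_k\lambda_kd_k^r\big)\le\Phi(x)+\tau^p\sum_k(c_1w_k\lambda_k)^{1-p}.$$

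Now (i) follows from Assumption 2.2(ii).

(ii) Fix $\varepsilon\in(0,1/4)$. First, we find a finitely supported $\mathbf f\in\mathcal A$ and an index $n_0$ such that

$$\Lambda(\mathbf f,x)>\Phi(x)-\varepsilon,\qquad\operatorname{dist}(x,E_{n_0})\le(1-\sigma)\varepsilon, \tag{2.5}$$

$$a(f_{k+1})\le\lambda_kb_{n_0}(f_k)\quad\text{for all }k\ge0. \tag{2.6}$$

Take $\mathbf f'\in\mathcal A$ with $\Lambda(\mathbf f',x)>\Phi(x)-\varepsilon$. For an integer $M$ and $\theta_0\in(0,1)$, define $\theta_{k+1}=\theta_k^{2r/s}$. Put $f_k=\theta_kf_k'$ for $k\le M$ and $f_k=0$ for $k>M$. Then

$$a_n(f_{k+1})\le\theta_k^r\lambda_kb_n(f_k)\quad\text{for all }k,n.$$

Hence $\mathbf f\in\mathcal A$ and $a(f_{k+1})\le\theta_k^r\lambda_kb(f_k)$. The first inequality in (2.5) holds if we take $M$ large and then $\theta_0$ close to $1$. Since $\theta_k<1$, $b_n\uparrow b$, and only finitely many $f_k$ are nonzero, the other requirements hold for all large $n_0$.

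Since $\Phi(x)\ge0$, (2.3) and (2.5) give

$$a(f_0)\le\frac{\|x\|}{1-\sigma}+\varepsilon\le\frac12. \tag{2.7}$$

Next, we choose indices $n_0\le n_1\le\cdots$ and functionals $g_0,g_1,\dots$ by induction. Once $n_k$ is known, let

$$D_k=\{g\in X^*:\ g=f_k\text{ on }E_{n_k},\ a(g)\le a(f_k)+\delta\}.$$

This set is convex and contains $f_k$. At the start of stage $k$, we have $n_0,\dots,n_k$ and functionals $g_j\in D_j$, $j<k$, satisfying

$$\lambda_jb(g_j)=\lambda_jb(f_j)+2\delta,\qquad\lambda_jb_{n_{j+1}}(g_j)\ge\lambda_jb(f_j)+\delta. \tag{2.8}$$

We claim that

$$(g_0,\dots,g_{k-1},g,f_{k+1},f_{k+2},\dots)\in\mathcal A\quad\text{for every }g\in D_k. \tag{2.9}$$

Denote this sequence by $(v_j)$. By (2.7), $a(v_0)\le a(f_0)+\delta\le1$. Each $v_j$ agrees with $f_j$ on $E_{n_0}$, so (2.2) holds for $n\le n_0$. Let $n>n_0$ and $j\ge0$. If $v_{j+1}=f_{j+1}$ on $E_n$, then (2.6) gives

$$a_n(v_{j+1})\le a(f_{j+1})\le\lambda_jb_{n_0}(f_j)=\lambda_jb_{n_0}(v_j)\le\lambda_jb_n(v_j).$$

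Otherwise, $j+1\le k$ and $n>n_{j+1}$. In this case, (2.6) and (2.8) give

$$a_n(v_{j+1})\le a(f_{j+1})+\delta\le\lambda_jb(f_j)+\delta\le\lambda_jb_{n_{j+1}}(g_j)\le\lambda_jb_n(v_j).$$

This proves (2.9).

We stop at stage $k$ if

$$\lambda_kb(g)<\lambda_kb(f_k)+2\delta\quad\text{for every }g\in D_k. \tag{2.10}$$

If (2.10) fails for some $g$, the intermediate value theorem on the segment $[f_k,g]$ provides $g_k\in D_k$ with $\lambda_kb(g_k)=\lambda_kb(f_k)+2\delta$. Since $b_n(g_k)\uparrow b(g_k)$, we can choose $n_{k+1}\ge n_k$ so that (2.8) holds for $j=k$, and we pass to stage $k+1$.

Whenever we pass from stage $k$ to stage $k+1$, (2.9) and (2.3) imply

$$2\delta\le\lambda_kb(g_k)\le\sigma^{s(k+1)}.$$

Therefore the process stops at some stage $m$, and $\sigma^{sm}\ge\delta$. None of these choices depends on $i$.

Finally, we apply Lemma 2.4 to $f_m$ and $E_{n_m}$. For almost all $i$, it gives $g^i\in D_m$ with $g^i(h_i)=\frac12c_0t\delta^{1/s}$. By (2.9),

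$$\mathbf v^i=(g_0,\dots,g_{m-1},g^i,f_{m+1},\dots)\in\mathcal A.$$

From (2.8) and (2.10), we have

$$a(v_0^i)+\sum_kw_k\lambda_kb(v_k^i)\le a(f_0)+\sum_kw_k\lambda_kb(f_k)+\delta W(\delta).$$

Each $v_k^i-f_k$ vanishes on $E_{n_0}$ and has norm at most $2\sigma^k$. Thus, by (2.5),

$$\sum_kv_k^i(x)\ge\sum_kf_k(x)-2\varepsilon.$$

Apart from $g^i$, the nonzero terms of $\mathbf v^i$ are finitely many fixed functionals. Hence

$$\lim\sum_kv_k^i(h_i)=\tfrac12c_0t\delta^{1/s}.$$

Combining these three relations with (2.5), we obtain

$$\lim\Phi(x+h_i)\ge\lim\Lambda(\mathbf v^i,x+h_i)\ge\Phi(x)-3\varepsilon+\tfrac12c_0t\delta^{1/s}-\delta W(\delta).$$

Letting $\varepsilon\to0$ completes the proof. □

## 3 Main result

**Theorem 3.1** *Let $1<p\le q<\infty$. Suppose that $X$ has an equivalent $p$-AUS norm and an equivalent $q$-AUC norm.*

(i) *If $p<q$ and $X$ is separable or reflexive, then $X$ has an equivalent norm that is both $p$-AUS and $q$-AUC.*

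(ii) *If $p=q$ and $X$ is separable, then for each $\varepsilon>0$ there are an equivalent $p$-AUS norm and $c>0$ such that*

$$\bar\delta(t)\ge\frac{c\,t^p}{(\log(e/t))^{p+\varepsilon}}\quad\text{for all }t\in(0,1].$$

*Proof* We take the $q$-AUC norm as $\|\cdot\|$ and rescale the $p$-AUS norm $N$ so that Assumption 2.1 holds.

*First, let $X$ be separable and $p<q$.* Then $r>s$. Choose $\sigma=4^{-1/(r-s)}$ and $w_k=2^{-k}$. We have $\lambda_k=\sigma^s4^k$, so Assumption 2.2 holds, and $W(\delta)\le5$.

For $t\in(0,1]$, take $\delta=(c_0t/20)^q$. Then $\frac12c_0t\delta^{1/s}=10\delta$, and Theorem 2.1 gives

$$5(c_0t/20)^q\le\lim\Phi(x+h_i)-\Phi(x)\le Ct^p$$

whenever $\|x\|\le(1-\sigma)/4$ and $\lim\|h_i\|=t$. Lemma 2.3 yields the required norm.

*Next, let $X$ be separable and $p=q$.* Choose $\sigma=1/2$ and $w_k=(k+1)^\gamma$, where $\gamma=(1+\varepsilon)/(p-1)$. Now $\lambda_k=2^{-s}$, Assumption 2.2 holds, and $W(\delta)\le C_1(\log(e/\delta))^{\gamma+1}$.

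For $t\in(0,1]$, put $L=\log(e/t)$ and $\delta=\kappa t^pL^{-(\gamma+1)p}$, with $\kappa\in(0,1/2]$. Then $\log(e/\delta)\le C_2L\log(e/\kappa)$. Consequently,

$$\tfrac12c_0t\delta^{1/s}-\delta W(\delta)\ge\delta L^{\gamma+1}\Big(\tfrac12c_0\kappa^{-1/p}-C_3(\log(e/\kappa))^{\gamma+1}\Big),$$

where $C_1,C_2,C_3$ do not depend on $t$ or $\kappa$. Fix $\kappa$ so small that the bracket is at least $1$. Since $(\gamma+1)(p-1)=p+\varepsilon$, the right-hand side is at least $\kappa t^pL^{-(p+\varepsilon)}$. Theorem 2.1 and Lemma 2.3 now give (ii).

*Finally, let $X$ be reflexive, of any density, and let $p<q$.* Here we use a discrete formula of the kind that occurs in the trace method of interpolation [13]. Put $\theta=4^{-1/(q-p)}$, and rescale $N$ so that $\|\cdot\|\le\frac\theta2N$. Define

$$\Phi(x)=\inf\sum_{k\ge0}2^{-k}\big(N(y_k)^p+\|y_k-y_{k+1}\|^p\big), \tag{3.1}$$

where the infimum is over all bounded sequences $(y_k)$ with $y_0=x$. This function is convex and even, and $0\le\Phi\le2N^p$. Adding $h_i$ to every $y_k$ and using Lemma 2.2(ii), we get

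$$\lim\Phi(x+h_i)\le\Phi(x)+2C_0\lim N(h_i)^p. \tag{3.2}$$

Suppose that a sequence satisfies $N(y_{k+1})>\theta N(y_k)$ for some $k$, and take the first such $k$. Replacing $y_j$ by $0$ for all $j>k$ does not increase the sum in (3.1), because

$$2^{-k}\|y_k\|^p\le2^{-k}(\theta/2)^pN(y_k)^p\le2^{-k-1}N(y_{k+1})^p.$$

Thus the infimum may be restricted to sequences with $N(y_k)\le\theta^kN(x)$ for all $k$.

Let $N(x)\le1$, let $(h_i)$ be a null family with $N(h_i)\le1$, and let $\varepsilon>0$. For $x+h_i$, choose a sequence $(y_k^i)$ that comes within $\varepsilon$ of the infimum and satisfies $N(y_k^i)\le2\theta^k$. By reflexivity, $y_k^i$ has a weak limit $y_k$, with $y_0=x$ and $N(y_k)\le2\theta^k$. Put

$$u_k^i=y_k^i-y_{k+1}^i,\qquad u_k=y_k-y_{k+1},\qquad t_k=\lim\|u_k^i-u_k\|.$$

The series $h_i=\sum_k(u_k^i-u_k)$ converges uniformly in $i$, so $\lim\|h_i\|\le\sum_kt_k$.

Let $A_k=\lim\|u_k^i\|$. Then $\|u_k\|\le A_k\le2\theta^k$, and Lemma 2.2(i) gives

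$$c_0^qt_k^q\le A_k^q-\|u_k\|^q\le\frac qpA_k^{q-p}\big(A_k^p-\|u_k\|^p\big)\le\frac qp2^{q-p}4^{-k}\big(A_k^p-\|u_k\|^p\big).$$

Using the weak lower semicontinuity of $N$ and then Hölder's inequality, we obtain

$$\lim\Phi(x+h_i)+\varepsilon\ge\Phi(x)+c\sum_k2^kt_k^q\ge\Phi(x)+c'\lim\|h_i\|^q,$$

where $c,c'>0$ depend only on $p$, $q$, and $c_0$. Let $\varepsilon\to0$. Together with (3.2), Lemma 2.3 completes the proof. □

We end this section with two consequences.

**Corollary 3.1** *Under the hypotheses of Theorem 3.1(i), every equivalent norm on $X$ is a limit, uniformly on bounded sets, of equivalent norms that are both $p$-AUS and $q$-AUC.*

*Proof* Let $|\cdot|$ be the norm given by Theorem 3.1(i), and let $M$ be an equivalent norm with $M\le L|\cdot|$. Define a norm $M_\varepsilon$ by

$$M_\varepsilon(x)^p=\inf_{y\in X}\big\{M(x-y)^p+\varepsilon^{-p}|y|^p\big\}.$$

Hölder's inequality gives $(1+(L\varepsilon)^r)^{-1/r}M\le M_\varepsilon\le M$. Adding a null family to $y$ and applying Lemma 2.2(ii) to $|\cdot|$ shows that $M_\varepsilon$ is $p$-AUS.

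The norms $M_\varepsilon+\varepsilon|\cdot|$ converge to $M$ as $\varepsilon\to0$. Perturb a unit vector of such a norm by a null family of size $t\le1$. In the limit, each summand increases by at most $C_\varepsilon t^p$. The first summand does not decrease, and the second increases by at least $c_\varepsilon t^q$, by Lemma 2.2(i) applied to $|\cdot|$. Lemma 2.1 finishes the proof. □

Let $J$ be the normalized duality mapping, which may be multivalued. Consider sequences $(u_n)$ and $(z_n)$, with $u_n^*\in Ju_n$ and $z_n^*\in Jz_n$, such that

$$\langle z_n-z_m,z_n^*-z_m^*\rangle\le\langle z_n-z_m,u_n^*-u_m^*\rangle\quad\text{for all }n,m. \tag{3.3}$$

This inequality holds when $z_n$ is the generalized projection of $u_n$ onto a fixed closed convex set. It also holds when $z_n$ is the image of $u_n$ under the resolvent of a generalized equilibrium problem [1, Theorem 2.1(ii)].

**Corollary 3.2** *Let $X$ be reflexive, and let the hypotheses of Theorem 3.1(i) hold with $p\le2\le q$. Equip $X$ with the norm given there. For each $R>0$, there is $C>0$ with the following property. If $\|u_n\|,\|z_n\|\le R$, (3.3) holds, $u_n\rightharpoonup u$, and $z_n\rightharpoonup z$, then*

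$$\limsup_{n\to\infty}\|z_n-z\|\le C\Big(\limsup_{n\to\infty}\|u_n-u\|\Big)^{(p-1)/(q-1)}.$$

*Proof* It suffices to prove the estimate along every free ultrafilter on the positive integers. Put $t=\lim\|z_n-z\|$ and $\tau=\lim\|u_n-u\|\le2R$, and assume $t>0$. Taking the limit in (3.3), first in $m$ and then in $n$, we get

$$\lim\langle z_n-z,z_n^*\rangle\le\lim\langle z_n-z,u_n^*\rangle.$$

Recall that $2J$ is the subdifferential of $\|\cdot\|^2$. By Lemma 2.2(i) and $q\ge2$,

$$2\lim\langle z_n-z,z_n^*\rangle\ge\lim\|z_n\|^2-\|z\|^2\ge c_Rt^q.$$

By Lemma 2.2(ii) and $p\le2$, for $0<\mu\le2R/t$,

$$2\mu\lim\langle z_n-z,u_n^*\rangle\le\lim\|u_n+\mu(z_n-z)\|^2-\|u\|^2\le C_R(\tau+\mu t)^p.$$

Hence $c_R\mu t^q\le C_R(\tau+\mu t)^p$. Letting $\mu\to0$ after dividing by $\mu$ excludes $\tau=0$. The choice $\mu=\tau/t$ then gives $c_Rt^{q-1}\le2^pC_R\tau^{p-1}$. □

## 4 Conclusion

For $1<p<q<\infty$, asymptotic smoothness of power type $p$ and asymptotic convexity of power type $q$ can be combined in one equivalent norm on every separable or reflexive Banach space that admits them separately. Such norms are dense among all equivalent norms.

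Two cases of Problem 1.1 are not settled here. The first is that of spaces which are neither separable nor reflexive. The second is the exact endpoint $p=q$ outside the known separable reflexive case; for separable spaces, Theorem 3.1(ii) leaves a logarithmic gap.

## References

1. Farid, M, Irfan, SS, Khan, MF, Khan, SA: Strong convergence of gradient projection method for generalized equilibrium problem in a Banach space. J. Inequal. Appl. (2017)
2. Takahashi, W, Zembayashi, K: Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces. Nonlinear Anal. **70**, 45-57 (2009)
3. Milman, VD: Geometric theory of Banach spaces. II. Geometry of the unit ball. Russ. Math. Surv. **26**, 79-163 (1971)
4. Johnson, WB, Lindenstrauss, J, Preiss, D, Schechtman, G: Almost Fréchet differentiability of Lipschitz mappings between infinite-dimensional Banach spaces. Proc. Lond. Math. Soc. **84**, 711-746 (2002)
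5. Asplund, E: Averaged norms. Isr. J. Math. **5**, 227-233 (1967)
6. John, K, Zizler, V: A short proof of a version of Asplund's norm averaging theorem. Proc. Am. Math. Soc. **73**, 277-278 (1979)
7. Pisier, G: Martingales in Banach Spaces. Cambridge University Press, Cambridge (2016)
8. Fang, Z, Hu, T, Bao, M, Liu, Q: A martingale proof of simultaneous convex and smooth renorming. arXiv:2611.30792 (2026)
9. Dilworth, SJ, Kutzarova, D, Lancien, G, Randrianarivony, NL: Equivalent norms with the property $(\beta)$ of Rolewicz. arXiv:1506.07978 (2015)
10. Baudier, FP, Lancien, G: Asymptotic and nonlinear geometries of Banach spaces and their interactions. arXiv:2512.00817 (2025)
11. Odell, E, Schlumprecht, T: Trees and branches in Banach spaces. Trans. Am. Math. Soc. **354**, 4085-4108 (2002)
12. Godefroy, G, Kalton, NJ, Lancien, G: Szlenk indices and uniform homeomorphisms. Trans. Am. Math. Soc. **353**, 3895-3918 (2001)
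13. Bergh, J, Löfström, J: Interpolation Spaces: An Introduction. Springer, Berlin (1976)
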